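\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Dom}{Dom}

\title{\bf Exact stability region and sharp Tikhonov estimates for a wave--heat system with two time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a one-dimensional wave equation and a heat equation coupled in closed loop through their boundary conditions. The system has four real gains and a parameter $\eps>0$ in front of the time derivative of the heat equation. Arias, Cerpa and Marx proved its exponential stability under smallness conditions on the coupling. We give a necessary and sufficient condition for exponential stability at each given $\eps$, and we determine the exact set of gains for which stability holds for every $\eps>0$. When the reduced order and boundary-layer systems are exponentially stable, we also prove a Tikhonov theorem for arbitrary finite-energy data, on an explicit range of $\eps$ and with the heat error measured in $H^1$. Its powers of $\eps$ are optimal when both coupling gains are nonzero.
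\end{abstract}

\section{Introduction}

Coupled wave and heat equations serve as simplified models of thermoelasticity, of fluid--structure interaction \cite{ZZ}, and of the action of injected fluids on a seismic fault (see the discussion in \cite{DLM}). When only one equation acts on the other, the system is a cascade, and its stabilization has been studied recently in \cite{DLM,LPT}. When each acts on the other, two stable equations may form an unstable loop. Sufficient conditions that rule this out are usually of small-gain type, as in \cite{KK}.

The two constituents of such a loop often evolve at very different speeds. The singular perturbation method (SPM) then replaces the system by a slow \emph{reduced order system} and a fast \emph{boundary-layer system}. In finite dimension, the stability of these two subsystems implies that of the full system when the time scales are far enough apart, and Tikhonov's theorem estimates the approximation error \cite{KKO}.

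In infinite dimension this principle can fail \cite{CP17,TM}. It has been justified for classes of hyperbolic systems \cite{TPG}, for an ODE coupled with a wave or a KdV equation \cite{CP20,MC}, and for abstract systems whose slow part is finite-dimensional \cite{Marx}. These works rely on Lyapunov functionals. A frequency domain analysis of a fast hyperbolic equation coupled with a slow ODE is given in \cite{AMM}.

The work closest to ours is that of Arias, Cerpa and Marx \cite{ACM}, who introduced the system
\begin{equation}\label{system}
\begin{cases}
u_{tt}=u_{xx},\qquad \eps p_t=p_{xx}, & (x,t)\in(0,1)\times(0,\infty),\\
u(0,t)=0,\qquad u_x(1,t)=-au_t(1,t)+bp(0,t), & t\in(0,\infty),\\
p_x(0,t)=cp(0,t),\qquad p_x(1,t)=du(1,t), & t\in(0,\infty),\\
(u,u_t,p)(x,0)=(u_0,u_1,p_0)(x), & x\in(0,1),
\end{cases}
\end{equation}
with $a,b,c,d\in\R$ and $\eps>0$. Their main theorem gives sufficient conditions for \eqref{system} to be exponentially stable for every $\eps$. They also prove decay estimates for small $\eps$ and a Tikhonov theorem for initial data that tend to zero with $\eps$, and they leave open a Tikhonov theorem in the $H^1$ norm of $p$. Our aim is to replace their conditions by necessary and sufficient ones, and to obtain the approximation, in $H^1$, for all data.

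For $c\ne0$, the quasi steady-state of $p$ is $d\psi(x)u(1,t)$, where $\psi(x)=(1+cx)/c$. The reduced order system is
\begin{equation}\label{reduced}
\bar u_{tt}=\bar u_{xx},\qquad \bar u(0,t)=0,\qquad \bar u_x(1,t)=-a\bar u_t(1,t)+\tfrac{bd}{c}\bar u(1,t),
\end{equation}
and the boundary-layer system, in the time $\tau=t/\eps$, is
\begin{equation}\label{layer}
\bar p_\tau=\bar p_{xx},\qquad \bar p_x(0,\tau)=c\bar p(0,\tau),\qquad \bar p_x(1,\tau)=0.
\end{equation}

Function spaces are over $(0,1)$ unless stated otherwise. Let $H^1_L=\{u\in H^1:u(0)=0\}$ and $\cE=H^1_L\times L^2$, with $\norm{(u,v)}_\cE^2=\norm{u_x}_{L^2}^2+\norm v_{L^2}^2$. The state spaces are $\cH_0=\cE\times L^2$ and $\cH_1=\cE\times H^1$. We call \eqref{system} \emph{well-posed} if it generates a $C_0$-semigroup on $\cH_0$, and \emph{exponentially stable} if, in addition, this semigroup is exponentially stable. We shall see that stability in $\cH_1$ is equivalent.

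The stability conditions involve the functions
\[
W(\lambda)=\lambda(a+\coth\lambda),\qquad D(z)=\sqrt z\sinh\sqrt z+c\cosh\sqrt z,\qquad L_\eps(\lambda)=W(\lambda)D(\eps\lambda).
\]
Write $D(i\xi)=X(\xi)+iZ(\xi)$ for real $\xi$. If $a,c>0$, let $\xi_1<\xi_2$ be the first two positive zeros of $Z$, and set
\begin{gather*}
\Omega(\xi)=\arccot\Big(-\frac{aX(\xi)}{Z(\xi)}\Big)\in(0,\pi),\qquad
\kappa(\xi)=a\,\Omega(\xi)\,\frac{X(\xi)^2+Z(\xi)^2}{|Z(\xi)|},\\
\kappa_-=\inf_{0<\xi<\xi_1}\kappa(\xi),\qquad
\kappa_+=\min\Big\{c,\ \inf_{\xi_1<\xi<\xi_2}\kappa(\xi)\Big\}.
\end{gather*}
The numbers $\kappa_\pm$ depend only on $a$ and $c$. Our first result is the exact form of \cite[Theorem 1]{ACM}.

\begin{theorem}\label{thm:all}
Let $a,b,c,d\in\R$. For any $\eps>0$, system \eqref{system} is well-posed if and only if $a\neq-1$. It is exponentially stable for every $\eps>0$ if and only if
\begin{equation}\label{region}
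a>0,\qquad c>0,\qquad -\kappa_-<bd<\kappa_+ .
\end{equation}
Moreover, $\kappa_\pm\ge c\min\{a,1\}$ for all $a,c>0$. In particular, $\kappa_+=c$ if $a\ge1$.
\end{theorem}

\begin{remark}
The stability statement of \cite[Theorem 1]{ACM} requires $a\ne1$ to lie between $2-\sqrt3$ and $2+\sqrt3$, and $c\ge\pi^2/4$. Its other hypotheses imply $4b^2\le c-1$ and $|d|\le e^{-1/2}$. Hence they force
\[
|bd|\le\tfrac12e^{-1/2}\sqrt{c-1}<0.16\,c,
\]
and that region lies strictly inside \eqref{region}. For $a=2$ and $c=3$, for instance, they force $|bd|<0.43$, whereas $\kappa_+=3$ and, numerically, $\kappa_-\approx23.1$.
\end{remark}

Theorem \ref{thm:all} follows from a classification in all five parameters. For $a>0$ and $c\in\R$, put
\[
K_\pm(\eps)=\inf\big\{|L_\eps(i\omega)|:\ \omega>0,\ \pm L_\eps(i\omega)\in(0,\infty)\big\},\qquad \inf\emptyset=\infty .
\]

\begin{theorem}\label{thm:fixed}
Let $a,b,c,d\in\R$ and $\eps>0$. System \eqref{system} is exponentially stable if and only if
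\begin{equation}\label{fixed}
a>0,\qquad 2ac+\eps(2+c)>0,\qquad -K_-(\eps)<bd<\min\{c,K_+(\eps)\}.
\end{equation}
\end{theorem}

\begin{remark}
This includes the case $c<0$, where the uncoupled heat equation is unstable. If $c\le-2$, no choice of the other parameters gives stability. If $-2<c<0$, $a\ge1$ and $\eps>2a|c|/(2+c)$, then \eqref{fixed} holds for a nonempty interval of values of $bd$, because $|L_\eps(i\omega)|>|c|$ for $\omega>0$. In that case the wave equation stabilizes the heat equation.
\end{remark}

The next theorem shows that the SPM predicts stability for small $\eps$ exactly, and it gives estimates that are uniform in $\eps$. We write $Y(t)=(u,u_t,p)(\cdot,t)$ and $Y_0=Y(0)$.

\begin{theorem}\label{thm:small}
Let $a,b,c,d\in\R$.
\begin{itemize}
\item[(i)] System \eqref{system} is exponentially stable for all sufficiently small $\eps$ if and only if $a>0$, $c>0$ and $bd<c$, that is, if and only if \eqref{reduced} and \eqref{layer} are exponentially stable. In that case it is exponentially stable whenever
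\begin{equation}\label{range}
\eps|bd|\le\Lambda:=\frac{2ac^2}{2+c}.
\end{equation}
For given $a,c>0$, this statement is false with any larger constant in place of $\Lambda$.
\item[(ii)] Let $I=(0,\eps_0]$ or $I=(0,\infty)$, and suppose that \eqref{system} is exponentially stable for every $\eps\in I$. Then there exist $C,\gamma>0$ such that, for $j=0,1$, all $\eps\in I$ and all $Y_0\in\cH_j$,
\begin{equation}\label{uniform}
\norm{Y(t)}_{\cH_j}\le C(1+\eps)^{(1-j)/4}\,e^{-\gamma t/(1+\eps)}\norm{Y_0}_{\cH_j},\qquad t\ge0.
\end{equation}
\end{itemize}
\end{theorem}

For the last result, set $U_0=(u_0,u_1)$ and $|U_0|_r=\norm{u_0'}_{L^r}+\norm{u_1}_{L^r}$. Let $\bar u$ solve \eqref{reduced} with data $U_0$, and let $\bar p$ solve \eqref{layer} with datum $\bar p_0=p_0-d\psi u_0(1)$. The approximation errors are
\[
\alpha=u-\bar u,\qquad \beta(x,t)=p(x,t)-d\psi(x)\bar u(1,t)-\bar p(x,t/\eps).
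\]

\begin{theorem}\label{thm:tikhonov}
Let $a>0$, $c>0$ and $bd<c$. Let $\eps_0>0$ be such that \eqref{system} is exponentially stable for every $\eps\in(0,\eps_0]$; any $\eps_0$ with $\eps_0|bd|\le\Lambda$ will do. There exist $C,\gamma>0$ such that, for all $\eps\in(0,\eps_0]$, $Y_0\in\cH_0$, $r\in[2,\infty]$ and $t\ge0$,
\begin{align}
\norm{(\alpha,\alpha_t)(t)}_\cE&\le Ce^{-\gamma t}\big(\eps\,\norm{U_0}_\cE+\eps^{1/2}\norm{\bar p_0}_{L^2}\big),\label{tik1}\\
\norm{\beta(t)}_{H^1}&\le Ce^{-\gamma t}\big(\eps^{1-1/r}|U_0|_r+\eps\,\norm{\bar p_0}_{L^2}\big).\label{tik2}
\end{align}
If $bd\ne0$, none of the four powers of $\eps$ can be increased, even if $\beta$ is measured in $L^2$.
\end{theorem}

\begin{remark}
With $r=2$, both errors are $O(\eps^{1/2})$ uniformly on bounded sets of $\cH_0$. If $\bar p_0=0$ and $u_0',u_1\in L^\infty$, both are $O(\eps)$. By comparison, \cite[Theorem 6]{ACM} assumes wave data of size $O(\eps^{3/2})$ and $\norm{\bar p_0}_{H^1}=O(\eps)$, and gives a heat error $O(\eps)$ in $L^2$, which is the size of the data. Estimate \eqref{tik2} answers the question on the $H^1$ norm left open in \cite[Section 5]{ACM}. Unlike the decay rates in \cite{ACM}, our $\gamma$ is not given by a formula; see, however, Remark \ref{rem:rate}.
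\end{remark}

Our tools are classical. We follow the eigenvalues as $bd$ varies, as in the Nyquist criterion and in the study of stability switches for delay equations \cite{CG}. The key fact is that nonreal eigenvalues can cross the imaginary axis in one direction only. Its proof adapts the phase growth inequality for Hurwitz polynomials \cite{Rantzer}. The uniform estimates come from a scalar Volterra equation for $u(1,t)$ and the Paley--Wiener theorem.

Section \ref{sec:wp} deals with well-posedness, and Section \ref{sec:stab} completes the proofs of Theorems \ref{thm:all} and \ref{thm:fixed}. Section \ref{sec:small} studies the two subsystems and proves Theorem \ref{thm:small}. Theorem \ref{thm:tikhonov} is proved in Section \ref{sec:tik}, and Section \ref{sec:conc} lists some open problems. Standard facts are collected in the appendix.

\section{Well-posedness and stability for any $\eps$}

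We work with complex-valued functions and use the notation
\[
g=bd,\qquad \varrho=\frac{a-1}{a+1}\quad(a\ne-1),\qquad \Cp=\{\lambda:\re\lambda\ge0\}.
\]
Convolutions are in time, on $(0,\infty)$, and a hat denotes the Laplace transform. For $\eta>0$ we put $F^{[\eta]}(t)=\eta^{-1}F(t/\eta)$. The heat semigroup $T$, its spectral data $\sigma_j,e_j$ and the kernels $N,n$ are defined in Appendix \ref{app}.

\subsection{Well-posedness}\label{sec:wp}

System \eqref{system} reads $\dot Y=A_\eps Y$, where $A_\eps(u,v,p)=(v,u_{xx},\eps^{-1}p_{xx})$. The domain $\Dom A_\eps$ consists of the triples in $(H^2\cap H^1_L)\times H^1_L\times H^2$ with
\[
u_x(1)=-av(1)+bp(0),\qquad p_x(0)=cp(0),\qquad p_x(1)=du(1).
\]

\begin{lemma}\label{lem:gen}
The spectrum of $A_\eps$ consists of eigenvalues, and these are the zeros of the entire function
\[
\chi(\lambda)=(\cosh\lambda+a\sinh\lambda)D(\eps\lambda)-g\,\frac{\sinh\lambda}{\lambda}.
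\]
If $a\ne-1$, then $A_\eps$ generates a $C_0$-semigroup $S_\eps$ on $\cH_0$.
\end{lemma}

\begin{proof}
After eliminating $v$, the resolvent equation is a pair of second order ODEs for $u$ and $p$. Their solutions that satisfy the conditions at $x=0$ are, up to a particular solution,
\[
u=C_1\frac{\sinh\lambda x}{\lambda},\qquad p=C_2\Big(\cosh(\sqrt{\eps\lambda}\,x)+c\,\frac{\sinh(\sqrt{\eps\lambda}\,x)}{\sqrt{\eps\lambda}}\Big).
\]
The conditions at $x=1$ form a linear system for $(C_1,C_2)$ with determinant $\chi(\lambda)$. This proves the first claim.

Let $a\ne-1$ and $v_\pm=u_x\pm v$. We use the equivalent norm
\[
\norm Y_*^2=\int_0^1\big(e^{-\mu x}|v_+|^2+e^{\mu x}|v_-|^2+\eps|p|^2\big)dx,
\]
which is that of \cite{ACM} with the weights reversed. On $\Dom A_\eps$ we have $v_+(0)=v_-(0)$ and $v_+(1)=\varrho v_-(1)+2bp(0)/(1+a)$. For $\mu\ge0$, integration by parts gives
\[
2\re(A_\eps Y,Y)_*\le e^{-\mu}|v_+(1)|^2-e^{\mu}|v_-(1)|^2+\mu\norm Y_*^2-2\norm{p_x}_{L^2}^2-2c|p(0)|^2+2|d\,u(1)p(1)|.
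\]
If $e^{2\mu}\ge2\varrho^2$, the first two terms add up to at most $C|p(0)|^2$. Since $\norm p_{L^\infty}^2\le C\norm p_{L^2}\norm p_{H^1}$, we obtain $\re(A_\eps Y,Y)_*\le C\norm Y_*^2$. Finally, $\chi(\lambda)\neq0$ for large real $\lambda$, so the Lumer--Phillips theorem applies to a shift of $A_\eps$.
\end{proof}

We next derive the formulas on which the rest of the paper is based. Consider a strong solution of \eqref{system}, and put
\[
y(t)=u(1,t),\qquad f(t)=bp(0,t),\qquad h(\tau)=(T(\tau)p_0)(0).
\]
Testing the heat equation with $e_j$ gives $\eps\frac d{dt}(p,e_j)=-\sigma_j(p,e_j)+de_j(1)y$. Hence
\begin{equation}\label{heat}
p(t)=T(t/\eps)p_0+d\,(N^{[\eps]}*y)(t),\qquad f=b\,h(\cdot/\eps)+g\,n^{[\eps]}*y.
\end{equation}
Since $u(0,t)=0$, there is a function $w$ on $(-2,\infty)$ such that $(u_x\pm u_t)(x,t)=2w(t-1\pm x)$. Its restriction to $(-2,0)$ is determined by $U_0$, and
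\begin{equation}\label{energy}
\norm{(u,u_t)(t)}_\cE^2=2\int_{t-2}^t|w|^2ds,\qquad y(t)=\int_{t-2}^tw\,ds.
\end{equation}
The boundary condition at $x=1$ becomes
\begin{equation}\label{rec}
(1+a)w(t)+(1-a)w(t-2)=f(t),\qquad t>0.
\end{equation}
For $a\ne-1$, solving this recursion gives
\begin{equation}\label{y}
y=y^0+m*f,\qquad m(t)=\frac{\varrho^{\lfloor t/2\rfloor}}{1+a},\qquad \widehat m=\frac1W .
\end{equation}
Here $y^0$ is the trace obtained for $f=0$. It satisfies $y^0(t+2)=\varrho y^0(t)$, and $|y^0|\le C\norm{U_0}_\cE$ on $[0,2]$.

\begin{proposition}\label{prop:wp}
If $a=-1$, system \eqref{system} is not well-posed. If $a\ne-1$, then \eqref{heat}--\eqref{y} hold for all $Y_0\in\cH_0$. Moreover, $S_\eps$ restricts to a $C_0$-semigroup on $\cH_1$, and it is exponentially stable on $\cH_1$ if and only if it is so on $\cH_0$.
\end{proposition}

\begin{proof}
Suppose that $a=-1$ and that $A_\eps$ is a generator. Take $Y_0=(0,u_1,0)$ with $u_1\in C_c^\infty(0,1)$. By \eqref{rec} and \eqref{heat}, $u_1(t-1)=g(n^{[\eps]}*y)(t)$ for $1<t<2$. As $|y|\le C\norm{Y_0}_{\cH_0}$ on $[0,2]$, we get $\norm{u_1}_{L^\infty}\le C\norm{u_1}_{L^2}$ for all such $u_1$, which is impossible.

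Let $a\ne-1$. The trace $y\in C([0,t])$ depends continuously on $Y_0\in\cH_0$. By Lemma \ref{lem:heat}, so does the right-hand side of the formula for $f$, in $L^2(0,t)$. The formulas therefore extend by density. The same lemma and \eqref{heat} show that $p\in C([0,\infty);H^1)$ when $p_0\in H^1$, and that $S_\eps(1)$ is bounded from $\cH_0$ to $\cH_1$. The latter fact implies that the two growth bounds are equal.
\end{proof}

\subsection{Stability conditions}\label{sec:stab}

We first reduce stability to the location of the zeros of $\chi$.

\begin{lemma}\label{lem:spectral}
System \eqref{system} is exponentially stable if and only if $a>0$ and $\chi$ has no zero in $\Cp$.
\end{lemma}

\begin{proof}
We may assume $a\neq-1$. We claim that $Y_0\mapsto S_\eps(2)Y_0-(\varrho U_0,0)$ is compact on $\cH_0$. Let $Y_0^k\rightharpoonup0$. Then $y^k\to0$ pointwise and boundedly on $[0,2]$. By \eqref{heat}, Lemma \ref{lem:heat} and dominated convergence, $p^k(t)\to0$ in $H^1$ for each $t\in(0,2]$. Also $|f^k(t)|\le Ct^{-1/4}$, so $f^k\to0$ in $L^2(0,2)$. Now \eqref{energy} and \eqref{rec} prove the claim.

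The essential spectral radius of $S_\eps(2)$ is thus $|\varrho|$, which is less than $1$ exactly when $a>0$. We conclude by Lemma \ref{lem:gen} and Lemma \ref{lem:cited}(a).
\end{proof}

For the rest of this subsection, let $a>0$. We have $\chi(\lambda)=\lambda^{-1}\sinh\lambda\,(L_\eps(\lambda)-g)$, and $\chi(ik\pi)\ne0$ for integers $k\ne0$ because $D$ has only real zeros. So the zeros of $\chi$ in $\Cp$ are the solutions of $L_\eps(\lambda)=g$ there. On $\Cp$ we have $\re\coth\lambda\ge0$, and \eqref{product} gives
\begin{equation}\label{apriori}
|L_\eps(\lambda)|\ge C_0\,a\,|\lambda|\,|\eps\lambda+\sigma_0|.
\end{equation}
These zeros are therefore bounded, locally uniformly in $a>0$ and $g$.

For $\omega>0$ with $\omega\notin\pi\mathbb N$, we have $W(i\omega)=\omega(\cot\omega+ia)$. Its argument $\theta(\omega)\in(0,\pi)$ satisfies $a\cot\theta=\cot\omega$. By \eqref{product}, for $\xi>0$,
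\[
D(i\xi)=M(\xi)e^{i\phi(\xi)},\qquad \phi=\sum_{j\ge0}\phi_j,\qquad \phi_j(\xi)=\arccot(\sigma_j/\xi),
\]
where $M>0$, $M'>0$, and $\phi_j\in(0,\pi/2)$ for $j\ge1$. We call $\omega$ a \emph{crossing frequency} if $L_\eps(i\omega)$ is real, and then we call $L_\eps(i\omega)$ a \emph{crossing value}. This happens exactly when $\theta(\omega)+\phi(\eps\omega)\in\pi\mathbb Z$. Since $|W(i\omega)|\sin\theta=a\omega$, the crossing frequencies and values are given by
\begin{equation}\label{crossing}
\cot\omega=-a\cot\phi(\eps\omega),\qquad L_\eps(i\omega)=-\frac{a\omega M(\eps\omega)}{\sin\phi(\eps\omega)}\neq0.
\end{equation}

\begin{lemma}\label{lem:cross}
For every $c\in\R$ and every crossing frequency $\omega$, we have $\re\big(L_\eps'(i\omega)/L_\eps(i\omega)\big)>0$. Only finitely many crossing frequencies have their value in a given bounded set.
\end{lemma}

\begin{proof}
The real part in question is $\Phi'(\omega)$, where $\Phi(\omega)=\theta(\omega)+\phi(\eps\omega)$. Differentiating $a\cot\theta=\cot\omega$ gives $\theta'=\sin^2\theta/(a\sin^2\omega)>0$. Hence
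\[
|\sin2\theta|=\theta'\,|\sin2\omega|<2\omega\theta'.
\]
We also have $2\xi\phi_j'(\xi)=\sin2\phi_j(\xi)$. Evaluate the $\phi_j$ at $\eps\omega$. Since $\Phi(\omega)\in\pi\mathbb Z$ and $|\sin|$ is subadditive,
\[
|\sin2\phi_0|\le|\sin2\theta|+\sum_{j\ge1}\sin2\phi_j .
\]
Therefore
\[
2\omega\Phi'(\omega)=2\omega\theta'+\sin2\phi_0+\sum_{j\ge1}\sin2\phi_j\ge2\omega\theta'-|\sin2\theta|>0.
\]
Crossing frequencies are zeros of the entire function $Z(\eps\omega)\cos\omega+aX(\eps\omega)\sin\omega$. This function is not identically zero, since $\Phi'>0$ at any crossing frequency. The last claim now follows from \eqref{apriori}.
\end{proof}

In particular, $K_\pm(\eps)>0$, and these infima are attained when they are finite. Thus $-K_-(\eps)<g<K_+(\eps)$ holds exactly when the closed segment from $0$ to $g$ contains no crossing value.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fixed}}]
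By Lemma \ref{lem:spectral} we may assume $a>0$. We have
\[
L_\eps(0)=c,\qquad \ell:=L_\eps'(0)=ac+\eps(1+c/2),
\]
and $L_\eps(\lambda)\to+\infty$ as $\lambda\to+\infty$. If $g\ge c$, then $\chi$ has a zero in $[0,\infty)$. If $g$ is a crossing value, $\chi$ has an imaginary zero. In both cases stability and \eqref{fixed} fail together. So suppose that $g<c$ and that $g$ is not a crossing value. Then $\chi$ has no zero on the imaginary axis.

Assume first that $\ell\ne0$. Let $\mathcal N(g)$ be the number of zeros of $\chi$ in the open right half-plane, counted with multiplicity. We claim that
\begin{equation}\label{count}
\mathcal N(g)=1-\sign\ell+2\,\#\{\omega>0:\ L_\eps(i\omega)\text{ is real and lies between $0$ and $g$}\}.
\end{equation}
Move the gain monotonically from $0$ to $g$. By \eqref{apriori} and Rouch\'e's theorem, $\mathcal N$ changes only when the gain passes through a crossing value or through $c$.

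At a crossing value $L_\eps(i\omega)$, Lemma \ref{lem:cross} shows that the zero $i\omega$ is simple. It belongs to a branch $\lambda(g)$ with $\re(g\lambda'(g))=\re(L_\eps/L_\eps')>0$. This zero and its conjugate therefore enter the right half-plane as $|g|$ increases, and each crossing frequency adds $2$ to $\mathcal N$.

Near the gain $c$, the zero at the origin moves as $(g-c)/\ell$ to first order. For the gain $0$, the only possible zero of $\chi$ in $\Cp$ is the simple zero $-\sigma_0/\eps$, and $\sigma_0$ has the sign of $c$. There are three cases.
\begin{itemize}
\item If $c>0$, then $\ell>0$, $\mathcal N(0)=0$, and the gain never reaches $c$.
\item If $c=0$, then $\ell>0$, and the zero at the origin moves to the left as the gain becomes negative.
\item If $c<0$, then $\mathcal N(0)=1$, and the passage through $c$ adds $-\sign\ell$.
\end{itemize}
This proves \eqref{count}. Hence $\mathcal N(g)=0$ if and only if $\ell>0$ and $-K_-(\eps)<g<K_+(\eps)$.

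Finally, let $\ell=0$, so that $c<0$. If $\chi$ had no zero in $\Cp$, then by \eqref{apriori} the same would be true for slightly larger $a$. For such $a$ we have $\ell<0$, which contradicts the previous case.
\end{proof}

\begin{lemma}\label{lem:K}
Let $a>0$. If $c=0$, then $K_-(\eps)\to0$ as $\eps\to0$. If $c>0$, then $\eps K_\pm(\eps)>\Lambda$ for every $\eps>0$, and $\eps K_-(\eps)\to\Lambda$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $c\ge0$. Then $\phi>0$, and $\phi(0^+)$ equals $0$ if $c>0$ and $\pi/2$ if $c=0$. On $(0,\pi)$, the function $\theta$ increases from $0$ to $\pi$. So there is $\omega\in(0,\pi)$ with $\theta(\omega)+\phi(\eps\omega)=\pi$. The corresponding crossing value is negative. With $\xi=\eps\omega<\eps\pi$, \eqref{crossing} gives
\begin{equation}\label{Kupper}
K_-(\eps)\le\frac{a\omega M(\xi)}{\sin\phi(\xi)}=\frac a\eps\,\frac{\xi M(\xi)}{\sin\phi(\xi)}.
\end{equation}
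If $c=0$, the middle expression tends to $0$ with $\eps$, because $M(0)=0$.

If $c>0$, then $M(\xi)>c$ and $|\sin\phi(\xi)|\le\phi(\xi)\le\phi'(0)\xi$ for all $\xi>0$. Here $\phi'(0)=D'(0)/D(0)=(2+c)/(2c)$, so that $ac/\phi'(0)=\Lambda$. By \eqref{crossing}, every crossing value has modulus larger than $\Lambda/\eps$. The limit follows from \eqref{Kupper}.
\end{proof}

Theorem \ref{thm:fixed} and Lemma \ref{lem:K} show that
\begin{equation}\label{necessary}
\text{stability for all small $\eps$ implies } a>0,\ c>0 \text{ and } g<c.
\end{equation}
Indeed, the second condition in \eqref{fixed} excludes $c<0$. For $c=0$, the condition $-K_-(\eps)<g<0$ fails for small $\eps$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:all}}]
Well-posedness is settled by Lemma \ref{lem:gen} and Proposition \ref{prop:wp}. By \eqref{necessary}, we may assume $a,c>0$ and $g<c$. Then $\phi$ increases strictly from $0$ to $\infty$, with $\phi(\xi_1)=\pi$ and $\phi(\xi_2)=2\pi$. Moreover,
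\[
\cot\Omega=-a\cot\phi,\qquad \kappa=\frac{a\Omega M}{|\sin\phi|}=|W(i\Omega)|\,M.
\]
Since $|W(i\omega)|\ge\min\{a,1\}\,\omega/|\sin\omega|\geq\min\{a,1\}$ and $M>c$, we get $\kappa_\pm\ge c\min\{a,1\}$.

\emph{Sufficiency.} Let $\omega$ be a crossing frequency for some $\eps$, and put $\xi=\eps\omega$. By \eqref{crossing}, $\omega\equiv\Omega(\xi)$ modulo $\pi$, so $\omega\ge\Omega(\xi)$. Choose $\xi'\in(0,\xi_2)$ with $\phi(\xi')\equiv\phi(\xi)$ modulo $2\pi$. Then $\xi'\le\xi$, so $M(\xi')\le M(\xi)$, while $\Omega(\xi')=\Omega(\xi)$. Hence $|L_\eps(i\omega)|\ge\kappa(\xi')$. The crossing value is negative if $\xi'<\xi_1$ and positive if $\xi'>\xi_1$. Thus $K_\pm(\eps)\ge\kappa_\pm$ for every $\eps$, and \eqref{region} implies \eqref{fixed}.

\emph{Necessity.} Given $\xi\in(0,\xi_2)\setminus\{\xi_1\}$, take $\eps=\xi/\Omega(\xi)$. Then $\Omega(\xi)$ is a crossing frequency. Its value is $-\kappa(\xi)$ if $\xi<\xi_1$, and $\kappa(\xi)$ if $\xi>\xi_1$. It remains to show that these values cover all $g\le-\kappa_-$ and all $g\in[\kappa_+,c)$.

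As $\xi\downarrow0$ or $\xi\downarrow\xi_1$, we have $\Omega\to\pi$ and $\kappa\to\infty$. As $\xi\uparrow\xi_k$, for $k=1,2$, we have $\Omega=O(\xi_k-\xi)$ and $|W(i\Omega)|=1+O(\Omega^2)$. Therefore
\[
\kappa(\xi)=M(\xi_k)-M'(\xi_k)(\xi_k-\xi)+O\big((\xi_k-\xi)^2\big).
\]
Since $M'>0$, the function $\kappa$ attains its infimum on each of the intervals $(0,\xi_1)$ and $(\xi_1,\xi_2)$, and
\begin{equation}\label{strict}
\kappa_-<M(\xi_1).
\end{equation}
By continuity, on each interval $\kappa$ takes every value greater than or equal to its infimum. So for each of the above $g$ there is an $\eps$ for which $A_\eps$ has an imaginary eigenvalue.
\end{proof}

\section{Small $\eps$ and uniform estimates}\label{sec:small}

Let $L^r_\gamma$ be the space with norm $\norm F_{r,\gamma}=\norm{e^{\gamma t}F}_{L^r(0,\infty)}$; we use the same notation for $H^1$-valued functions. Young's convolution inequalities hold in these spaces. With $\delta$ the Dirac mass, $\cA_\gamma=\mathbb C\delta+L^1_\gamma$ is a Banach algebra. When $a,c>0$, we fix $\gamma_0>0$ such that
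\[
|\varrho|e^{4\gamma_0}<1,\qquad 2\gamma_0<\sigma_0 .
\]

\subsection{Reduced order system}

Let $a>0$, and let $\gamma\ge0$ satisfy $|\varrho|e^{2\gamma}<1$. Then $m\in L^r_\gamma$ and $\norm{y^0}_{r,\gamma}\le C\norm{U_0}_\cE$ for all $r\in[1,\infty]$. Multiplying \eqref{rec} by $e^{\gamma t}$ and absorbing the delayed term, we find
\begin{equation}\label{wbound}
\norm{e^{\gamma s}w}_{L^r(-2,t)}\le C\big(|U_0|_r+\norm{e^{\gamma s}f}_{L^r(0,t)}\big),
\end{equation}
with $C$ independent of $r$ and $t$. In particular, by \eqref{energy},
\begin{equation}\label{iss}
\norm{(u,u_t)(t)}_\cE\le Ce^{-\gamma t}\big(\norm{U_0}_\cE+\norm{e^{\gamma s}f}_{L^2(0,t)}\big).
\end{equation}
These bounds hold for any input $f$. They apply to \eqref{reduced} with $\bar f=(g/c)\bar y$, where $\bar y=\bar u(1,\cdot)$.

\begin{proposition}\label{prop:reduced}
Let $c>0$. System \eqref{reduced} is exponentially stable in $\cE$ if and only if $a>0$ and $g<c$. In that case $g\widehat m\ne c$ on $\Cp$. Moreover, if $\gamma>0$ satisfies $|\varrho|e^{2\gamma}<1$ and $R_0=(\delta-gm/c)^{-1}$ exists in $\cA_\gamma$, then
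\begin{equation}\label{ybar}
\norm{\bar y'}_{r,\gamma}\le C|U_0|_r,\qquad 2\le r\le\infty.
\end{equation}
\end{proposition}

\begin{proof}
The proofs of Lemma \ref{lem:gen}, Proposition \ref{prop:wp} and Lemma \ref{lem:spectral} apply with $p$ removed and $\bar f$ in place of $f$. They show that \eqref{reduced} is well-posed exactly when $a\ne-1$, and stable exactly when $a>0$ and $g\widehat m\ne c$ on $\Cp$.

Let $a>0$. If $g\ge c$, the equation $cW(\lambda)=g$ has a root $\lambda\ge0$. Suppose that $g<c$. The number $\widehat m(i\omega)$ is real only for $\omega\in\pi\mathbb Z$, and there it equals $1$ or $0$. So Lemma \ref{lem:nyquist} applies to $gm/c$.

Finally, \eqref{y} gives $\bar y=R_0*y^0$, hence $\norm{\bar f}_{r,\gamma}\le C\norm{U_0}_\cE$. Since $\bar y'(t)=\bar w(t)-\bar w(t-2)$, estimate \eqref{ybar} follows from \eqref{wbound}.
\end{proof}

\subsection{Boundary-layer system}

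The solution of \eqref{layer} is $\bar p(\tau)=T(\tau)\bar p_0$. It is exponentially stable exactly when $\sigma_0>0$, that is, when $c>0$. In that case Lemma \ref{lem:heat} gives $\int_0^\infty N=\psi$, and therefore
\begin{equation}\label{P}
P(\tau):=T(\tau)\psi=\int_\tau^\infty N(s)\,ds,\qquad \norm{P(\tau)}_{H^1}\le Ce^{-2\gamma_0\tau}.
\end{equation}
Whenever $\eps\gamma\le\gamma_0$, the same lemma and a change of variable give, for $1\le q\le\infty$,
\begin{equation}\label{scaled}
\norm{N^{[\eps]}}_{1,\gamma}\le C,\qquad \norm{P(\cdot/\eps)}_{q,\gamma}\le C\eps^{1/q}.
\end{equation}
Since $\tau^{-1/4}$ is locally square integrable, we also have
\begin{equation}\label{trace}
\norm{\bar p(0,\cdot/\eps)}_{q,\gamma}\le C\eps^{1/q}\norm{\bar p_0}_{L^2},\qquad q=1,2.
\end{equation}

\subsection{Full system}

Let $a,c>0$. By \eqref{heat} and \eqref{y}, the trace $y$ solves the Volterra equation
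\begin{equation}\label{volterra}
y-g\,m*n^{[\eps]}*y=y^0+b\,m*h(\cdot/\eps).
\end{equation}
To treat all $\eps$ at once, we rescale time by $1+\eps$ and put $\eta=\eps/(1+\eps)$. Then $m*n^{[\eps]}=k_\eta^{[1+\eps]}$, where
\[
k_\eta=m^{[1-\eta]}*n^{[\eta]}\quad(0<\eta<1).
\]
We complete this family by $k_0=m/c$ and $k_1=n$.

\begin{lemma}\label{lem:R}
Let $J\subset[0,1]$ be compact, and suppose that $g\widehat k_\eta\ne1$ on $\Cp$ for all $\eta\in J$. Then there exist $C>0$ and $\gamma\in(0,\gamma_0]$ such that $\norm{(\delta-gk_\eta)^{-1}}_{\cA_\gamma}\le C$ for all $\eta\in J$.
\end{lemma}

\begin{proof}
The map $\eta\mapsto k_\eta$ is continuous from $[0,1]$ to $L^1_{\gamma_0}$. Indeed, extending $m$ by zero to negative times, we have for $0\le\eta<1$
\[
k_\eta=\int_0^\infty n(s)\,m^{[1-\eta]}(\cdot-\eta s)\,ds,
\]
where we used $\int_0^\infty n=1/c$. The integrand is continuous in $\eta$, with norm at most $|n(s)|e^{\gamma_0s}\norm m_{1,\gamma_0}$, so dominated convergence applies. Near $\eta=1$ we exchange the roles of $m$ and $n$ and use $\int_0^\infty m=1$.

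Consequently, $\widehat k_\eta(\lambda)$ is jointly continuous on $J\times\{\re\lambda\ge-\gamma_0\}$. By the Riemann--Lebesgue lemma it tends to $0$ as $|\lambda|\to\infty$, uniformly in $\eta$. By compactness, there is $\gamma\in(0,\gamma_0]$ such that $g\widehat k_\eta(\lambda)\ne1$ for $\eta\in J$ and $\re\lambda\ge-\gamma$. Lemma \ref{lem:cited}(b) shows that each $\delta-gk_\eta$ is invertible in $\cA_\gamma$. Inversion is continuous in a Banach algebra, so the inverses are bounded on $J$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:small}}]
(i) Necessity is \eqref{necessary}, and the reformulation in terms of the subsystems follows from the two previous subsections. If $a,c>0$, $g<c$ and \eqref{range} holds, then Lemma \ref{lem:K} gives $|g|<K_\pm(\eps)$, and Theorem \ref{thm:fixed} applies. If $\Lambda'>\Lambda$ and $\eps$ is small, then $g=-\Lambda'/\eps$ is less than $-K_-(\eps)$, and stability fails.

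(ii) By (i), we have $a,c>0$ and $g<c$. Let $J$ be the closure of $\{\eps/(1+\eps):\eps\in I\}$. We check the hypothesis of Lemma \ref{lem:R}. For $0<\eta<1$ it follows from Lemma \ref{lem:spectral}, because $\widehat k_\eta((1+\eps)\lambda)=1/L_\eps(\lambda)$. For $\eta=0$ it is contained in Proposition \ref{prop:reduced}. The point $\eta=1$ occurs only if $I=(0,\infty)$, and then $-M(\xi_1)<g<c$ by Theorem \ref{thm:all} and \eqref{strict}. The real values of $\widehat n(i\xi)=1/D(i\xi)$ lie in $[-1/M(\xi_1),1/c]$, so Lemma \ref{lem:nyquist} applies to $gn$.

Undoing the rescaling, we obtain
\begin{equation}\label{R}
R_\eps:=(\delta-g\,m*n^{[\eps]})^{-1},\qquad \norm{R_\eps}_{\cA_{\gamma_\eps}}\le C,\qquad \gamma_\eps=\frac\gamma{1+\eps},\qquad \eps\in I\cup\{0\}.
\end{equation}
Note that $\gamma_\eps\le\gamma_0$ and $\eps\gamma_\eps\le\gamma_0$. Put $Q=(1+\eps)^{(1-j)/4}\norm{Y_0}_{\cH_j}$. By Lemma \ref{lem:heat},
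\[
|h(t/\eps)|\le C(\eps/t)^{(1-j)/4}e^{-\gamma_\eps t}\norm{p_0}_{H^j}\le CQ\,(1+t^{-1/4})e^{-\gamma_\eps t}.
\]
Since $|m(t)|\le Ce^{-2\gamma_0t}$, the right-hand side of \eqref{volterra} is bounded by $CQe^{-\gamma_\eps t}$. Then \eqref{R} gives $\norm y_{\infty,\gamma_\eps}\le CQ$. From \eqref{heat} and \eqref{scaled} we deduce
\[
\norm{p(t)}_{H^j}\le CQe^{-\gamma_\eps t},\qquad |f(t)|\le CQ\,(1+t^{-1/4})e^{-\gamma_\eps t}.
\]
Finally, \eqref{iss} with the exponent $2\gamma_0$ yields $\norm{(u,u_t)(t)}_\cE\le CQe^{-\gamma_\eps t}$.
\end{proof}

\begin{remark}
The rate in \eqref{uniform} has the right order as $\eps\to\infty$. Indeed, $\chi(z/\eps)\to D(z)-g$ locally uniformly, and $D-g$ has a zero because it is entire of order $1/2$. By Hurwitz's theorem, $A_\eps$ has an eigenvalue of size $O(1/\eps)$.

Stability is not monotone in $\eps$. Let $a,c>0$ and $-M(\xi_1)<bd\le-\kappa_-$; this range is nonempty by \eqref{strict}. The hypothesis of Lemma \ref{lem:R} holds at $\eta=0$ and $\eta=1$, hence also near these points. So \eqref{system} is exponentially stable for small $\eps$ and for large $\eps$, but by Theorem \ref{thm:all} it is not so for some intermediate value.
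\end{remark}

\section{Tikhonov theorem}\label{sec:tik}

We first express both errors in terms of the scalar function $\zeta=y-\bar y=\alpha(1,\cdot)$. Define
\[
\Pi(t)=\int_0^tP\Big(\frac{t-s}\eps\Big)\bar y'(s)\,ds,\qquad G(t)=b\,\bar p(0,t/\eps)-g\,\Pi(t)(0).
\]

\begin{lemma}\label{lem:error}
Under the hypotheses of Theorem \ref{thm:tikhonov},
\begin{equation}\label{error}
\beta=-d\,\Pi+d\,N^{[\eps]}*\zeta,\qquad f-\bar f=G+g\,n^{[\eps]}*\zeta,\qquad \zeta=R_\eps*m*G.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{P}, an integration by parts gives
\[
(N^{[\eps]}*\bar y)(t)=\psi\,\bar y(t)-P(t/\eps)u_0(1)-\Pi(t).
\]
Inserting $y=\bar y+\zeta$ in \eqref{heat} proves the first identity. The second is obtained by evaluating at $x=0$, since $bd\psi(0)\bar y=\bar f$. The function $\alpha$ solves the wave equation with zero data and input $f-\bar f$. So $\zeta=m*(f-\bar f)$ by \eqref{y}, and the third identity follows.
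\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:tikhonov}}]
Use \eqref{R} with $I=(0,\eps_0]$, and write $\gamma$ for $\gamma_{\eps_0}$ from now on. Then
\begin{equation}\label{three}
|\varrho|e^{2\gamma}<1,\qquad \eps_0\gamma\le\gamma_0,\qquad \sup_{0\le\eps\le\eps_0}\norm{R_\eps}_{\cA_\gamma}<\infty .
\end{equation}

\emph{Upper bounds.} By \eqref{ybar}, \eqref{scaled} and Young's inequality,
\begin{equation}\label{Pi}
\norm\Pi_{2,\gamma}\le C\eps\norm{U_0}_\cE,\qquad \norm\Pi_{\infty,\gamma}\le C\eps^{1-1/r}|U_0|_r .
\end{equation}
To estimate $m*G$, we measure the first term of $G$ in $L^1_\gamma$, using \eqref{trace}, and the second in $L^2_\gamma$. As $m$ belongs to every $L^q_\gamma$, the last identity in \eqref{error} gives
\begin{equation}\label{zeta}
\norm\zeta_{2,\gamma}+\norm\zeta_{\infty,\gamma}\le C\eps\big(\norm{U_0}_\cE+\norm{\bar p_0}_{L^2}\big).
\end{equation}
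The first identity in \eqref{error}, together with \eqref{scaled}, \eqref{Pi} and \eqref{zeta}, proves \eqref{tik2}. The second identity and \eqref{trace} with $q=2$ give
\[
\norm{f-\bar f}_{2,\gamma}\le C\big(\eps\norm{U_0}_\cE+\eps^{1/2}\norm{\bar p_0}_{L^2}\big).
\]
Applying \eqref{iss} to $\alpha$ proves \eqref{tik1}.

\emph{Optimality.} Let $g\ne0$ and $\eps\to0$. We test the estimates at $t=\eps$ on two families of data that are bounded in $\cH_0$. For such data, $N^{[\eps]}*\zeta=O(\eps)$ in $H^1$ by \eqref{zeta}. For $t\le2$, \eqref{energy} and \eqref{rec} give
\begin{equation}\label{short}
\norm{(\alpha,\alpha_t)(t)}_\cE^2=\frac2{(1+a)^2}\int_0^t|f-\bar f|^2ds,\qquad \zeta(t)=\frac1{1+a}\int_0^t(f-\bar f)\,ds.
\end{equation}
The remainders below are uniform in $\tau\in[0,1]$.

First take $U_0=0$ and $p_0=e_0$. Then $\bar u=0$, $\Pi=0$ and
\[
(f-\bar f)(\eps\tau)=b\,e_0(0)e^{-\sigma_0\tau}+O(\eps).
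\]
By \eqref{short}, $\norm{(\alpha,\alpha_t)(\eps)}_\cE$ is of exact order $\eps^{1/2}$. Moreover,
\[
(\beta(\eps),e_0)=de_0(1)\int_0^1e^{-\sigma_0(1-\tau)}\zeta(\eps\tau)\,d\tau
=\frac{\eps\,g\,e_0(0)e_0(1)}{(1+a)\sigma_0}\int_0^1e^{-\sigma_0(1-\tau)}(1-e^{-\sigma_0\tau})\,d\tau+O(\eps^2),
\]
which is of exact order $\eps$. So both powers in front of $\norm{\bar p_0}_{L^2}$ are optimal.

Next take $u_0'=-u_1=\eps^{-1/2}\mathbf 1_{(1-\eps,1)}$ and $p_0=d\psi u_0(1)$. Then $\bar p_0=0$, $\norm{U_0}_\cE=\sqrt2$ and $\eps^{1-1/r}|U_0|_r=2\eps^{1/2}$. For $0<t<\eps$ we have $\bar w(t-2)=\eps^{-1/2}$ and $\bar f(t)=O(1)$. Hence \eqref{rec} gives $\bar y'(t)=-2(1+a)^{-1}\eps^{-1/2}+O(1)$, and so
\[
\Pi(\eps\tau)=-\frac{2\eps^{1/2}}{1+a}\int_0^\tau P(s)\,ds+O(\eps)\quad\text{in }H^1.
\]
Since $(P(s),e_0)=e^{-\sigma_0s}e_0(1)/\sigma_0$, the product $(\beta(\eps),e_0)$ is of exact order $\eps^{1/2}$. Also,
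\[
(f-\bar f)(\eps\tau)=\frac{2g\,\eps^{1/2}}{1+a}\int_0^\tau P(s)(0)\,ds+O(\eps),
\]
where $s\mapsto P(s)(0)$ is continuous and equals $1/c$ at $s=0$. By \eqref{short}, $\norm{(\alpha,\alpha_t)(\eps)}_\cE$ is of exact order $\eps$. The two remaining powers are therefore optimal.
\end{proof}

\begin{remark}\label{rem:rate}
The proof uses $\gamma$ only through \eqref{three}. Let $\gamma>0$ be any number below the exponential decay rate of \eqref{reduced}. Then $|\varrho|e^{2\gamma}<1$ and $g\widehat m\ne c$ on $\{\re\lambda\ge-\gamma\}$, so $R_0\in\cA_\gamma$. As in Lemma \ref{lem:R}, $m*n^{[\eps]}\to m/c$ in $L^1_\gamma$ as $\eps\to0$. Hence \eqref{tik1} and \eqref{tik2} hold with this $\gamma$ if $\eps_0$ is small enough.
\end{remark}

\section{Conclusions and open problems}\label{sec:conc}

We have characterized the exponential stability of \eqref{system} at a given $\eps$, for all small $\eps$, and for every $\eps$. In each case the coupling gains enter only through their product. When the two subsystems are stable, they approximate every finite-energy solution, at rates that are optimal if $bd\ne0$.

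Two questions are left open here. First, the constants in \eqref{uniform} are obtained by compactness, and we do not know how they behave near the boundary of the region \eqref{region}. Second, we have not treated the variants proposed in \cite[Section 5]{ACM}, where the heat equation is driven by the velocity $u_t(1,t)$. There the kernel $m$ is replaced by its derivative, which is a discrete measure. The norm continuity used in Lemma \ref{lem:R} is then lost, so our proof of the uniform estimates does not carry over.

\appendix
\section{Some useful facts}\label{app}

For $c\in\R$, let $B=-\partial_x^2$ with the boundary conditions $q'(0)=cq(0)$ and $q'(1)=0$. This self-adjoint operator has the quadratic form $\norm{q'}_{L^2}^2+c|q(0)|^2$ on $H^1$. Let $\sigma_0<\sigma_1<\cdots$ be its eigenvalues, and let $(e_j)$ be a real orthonormal basis of eigenfunctions. The form shows that $\sigma_0$ has the sign of $c$. It is positive on $\{q(0)=0\}$, so $\sigma_1>0$ by the min-max principle. Also $e_j(0)e_j(1)\ne0$, since otherwise $e_j$ would have zero Cauchy data.

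The function $D(-\sigma)$ is the characteristic function of this Sturm--Liouville problem, so the zeros of $D$ are the numbers $-\sigma_j$, and they are simple. As $D$ has order $1/2$ and $D(z)\to+\infty$ when $z\to+\infty$, Hadamard's theorem gives
\begin{equation}\label{product}
D(z)=C_0\,(z+\sigma_0)\prod_{j\ge1}\Big(1+\frac z{\sigma_j}\Big),\qquad C_0>0.
\end{equation}
We set $T(\tau)=e^{-\tau B}$, $N(\tau)=\sum_je^{-\sigma_j\tau}e_j(1)e_j$ and $n(\tau)=N(\tau)(0)$.

\begin{lemma}\label{lem:heat}
The semigroup $T$ is strongly continuous on $L^2$ and on $H^1$, and $T(\tau):L^2\to H^1$ is compact for $\tau>0$. For every $\nu<\sigma_0$ and $j=0,1$,
\[
\norm{T(\tau)}_{H^j\to H^j}+\tau^{1/4}\norm{T(\tau)}_{L^2\to L^\infty}+\tau^{3/4}\norm{N(\tau)}_{H^1}\le Ce^{-\nu\tau}.
\]
Moreover, $\widehat n=1/D$ on $\{\re z>-\sigma_0\}$, and $\int_0^\infty N=\psi$ if $c>0$.
\end{lemma}

\begin{proof}
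The $H^1$ norm is equivalent to $\norm{(B-\nu)^{1/2}\cdot}_{L^2}$. The spectral theorem therefore gives the continuity, the compactness, the first bound, and $\norm{T(\tau)}_{L^2\to H^1}\le C\tau^{-1/2}e^{-\nu\tau}$. The second bound follows from $\norm q_{L^\infty}^2\le C\norm q_{L^2}\norm q_{H^1}$. Since $(q,N(\tau))=(T(\tau)q)(1)$, we get $\norm{N(\tau)}_{L^2}\le C\tau^{-1/4}e^{-\nu\tau}$. The third bound then follows from $N(\tau)=T(\tau/2)N(\tau/2)$.

The solution of $q''=zq$, $q'(0)=cq(0)$, $q'(1)=1$ has coefficients $e_j(1)/(z+\sigma_j)$, so it equals $\widehat N(z)$. Explicitly,
\[
\widehat N(z)(x)=\frac1{D(z)}\Big(\cosh(\sqrt z\,x)+c\,\frac{\sinh(\sqrt z\,x)}{\sqrt z}\Big).
\]
Taking $x=0$, or $z=0$, gives the last two assertions.
\end{proof}

\begin{lemma}\label{lem:nyquist}
Let $k\in L^1_\gamma$ with $\gamma>0$. If $\widehat k(i\omega)\notin[1,\infty)$ for all $\omega\in\R$, then $\widehat k\ne1$ on $\Cp$.
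\end{lemma}

\begin{proof}
For $0\le s\le1$, the function $1-s\widehat k$ has no imaginary zero and tends to $1$ at infinity in $\Cp$, uniformly in $s$. By Rouch\'e's theorem, its number of zeros in $\Cp$ does not depend on $s$.
\end{proof}

The following results are \cite[Corollary IV.2.11]{EN} and the Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS}, the latter applied to $e^{\gamma t}k$.

\begin{lemma}\label{lem:cited}
(a) Let $S$ be a $C_0$-semigroup with generator $A$, and let $\omega_{\rm ess}=t^{-1}\ln r_{\rm ess}(S(t))$, for any $t>0$, be its essential growth bound. The growth bound of $S$ is the maximum of $\omega_{\rm ess}$ and the spectral bound of $A$. For each $\omega>\omega_{\rm ess}$, the spectrum of $A$ has only finitely many points in $\{\re\lambda\ge\omega\}$.

(b) If $k\in L^1_\gamma$ and $\widehat k\ne1$ on $\{\re\lambda\ge-\gamma\}$, then $\delta-k$ is invertible in $\cA_\gamma$.
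\end{lemma}

\end{document}
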